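# LINEAR PROGRAMS AND AN IMPLICIT FUNCTION: A PROOF WITHOUT DUALITY THEORY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Minimizing the augmented Lagrangian of a dual linear program defines an implicit function of the multiplier. Assume that the dual constraints have no recession direction along which the objective increases. Hauk and Jarre showed that this function is then concave, differentiable, and piecewise quadratic, that its second derivatives are scaled orthogonal projections, and that it has a maximizer exactly when it is bounded above, in which case each maximizer solves the primal program. This note gives a short proof from first principles. One compactness lemma, used twice, takes the place of Farkas' lemma, the duality theorem, and the existence theorem for linear programs. No rank or nondegeneracy condition is needed.

**Key words:** *linear program, augmented Lagrangian, piecewise quadratic function, orthogonal projection*

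**Mathematics Subject Classification:** *90C05, 90C25*

---

## 1 Introduction

Data $A\in\mathbb{R}^{m\times n}$, $b\in\mathbb{R}^m$, and $c\in\mathbb{R}^n$ define the pair of linear programs

$$(P)\qquad \text{minimize } \ c^Tz \ \text{ s.t. } \ Az=b,\quad z\ge 0,$$

$$(D)\qquad \text{maximize } \ b^Ty \ \text{ s.t. } \ A^Ty\le c.$$

For a penalty parameter $r>0$, the augmented Lagrangian of $(D)$ and the associated implicit function are

$$\Lambda(y,z,r):=-b^Ty+\frac{1}{2r}\Big(\big\|(z+r(A^Ty-c))^+\big\|^2-\|z\|^2\Big),\qquad \varphi(z):=\min_{y\in\mathbb{R}^m}\Lambda(y,z,r).$$

Augmented Lagrangians go back to Hestenes [7] and Powell [12]. Hauk and Jarre [5] determine the structure of $\varphi$ under Assumption 1 below. Their main result on this function, [5, Proposition 3], is contained in Proposition 1 of this note. Their proof follows the least-norm minimizer $y(z)$ of $\Lambda$ and differentiates it by the implicit function theorem.

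The shortest route we know in the literature starts from Rockafellar's observation [13] that $-\varphi$ is a Moreau envelope; see also [6, Section 3.1.3] and [8]. In the present setting that route combines five theorems:

1. Farkas' lemma, which shows that $(P)$ is feasible.
2. A duality theorem with dual attainment, which identifies $-\varphi$ with the envelope and supplies a minimizer $y$; see [3, Theorem 2.1].
3. Moreau's theorem [10] on the differentiability of envelopes.
4. The piecewise affine structure of the projection onto a polyhedron and the form of its Jacobians; see [4, 9, 14].
5. The existence of an optimal solution for a feasible and bounded linear program.

We use none of these theorems. We prove directly that the *unconstrained* problem defining $\varphi(z)$ has a solution. Setting its gradient to zero yields a feasible point of $(P)$ together with multipliers, so neither has to be obtained by separation. The first derivative of $\varphi$ then comes from one identity, and the second from one orthogonal decomposition. The same existence lemma also produces an optimal solution of $(P)$.

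The result is not new, and the individual devices are classical. The least-norm argument in Section 2 is the one by which Blum and Oettli [2] proved the Frank–Wolfe theorem; see also [1]. The splitting in Section 3.1 is standard, as in [3]. Inequality (5) is a familiar characterization of functions with Lipschitz gradient [11, Theorem 2.1.5]. The projections and the subdivision argument in Section 3.2 are known from [4, 9] and [14]. Our contribution is an arrangement of these devices that needs no prior theory of linear inequalities or of convex functions. All references serve as credit only.

### Notation

The norm is the Euclidean norm, and $u^+$ is the vector with components $\max\{u_i,0\}$. A function on $\mathbb{R}^n$ is *piecewise quadratic* if it is a polynomial of degree at most two on each of finitely many polyhedra that cover $\mathbb{R}^n$ and have disjoint interiors. The second derivative $\nabla^2\varphi(z)$ is defined when $\nabla\varphi$ is differentiable at $z$. The pseudo inverse of $M$ is $M^\dagger$.

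The parameter $r>0$ is fixed and arbitrary. As in [5], the following condition is in force throughout.

**Assumption 1** *Every $d\in\mathbb{R}^m$ with $A^Td\le0$ satisfies $b^Td\le 0$.*

The further conditions of [5], that $n>m$ and that $A$ has full row rank, are not used.

## 2 Minimizers of Certain Piecewise Quadratic Functions

Both existence statements that we need come from the next lemma.

**Lemma 1** *Let a matrix $B$ and vectors $w,h$ be given such that $Bd\le0$ implies $h^Td\le0$. Then*

$$f(y):=\|(By+w)^+\|^2-h^Ty$$

*has a minimizer.*

*Proof.* For $k=1,2,\dots$ let $y^k$ have least norm among the minimizers of $f$ on the ball $\|y\|\le k$. Then $f(y^k)\to\inf f$, so any cluster point of $(y^k)$ minimizes $f$.

Suppose there is no cluster point. Then $\|y^k\|\to\infty$, and along a subsequence $y^k/\|y^k\|$ tends to a unit vector $d$. Dividing $f(y^k)\le f(0)$ by $\|y^k\|^2$ and passing to the limit gives $(Bd)^+=0$. Hence $Bd\le0$, and so $h^Td\le0$.

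Now replace $y^k$ by $y^k-d$. A component of $By^k+w$ with $(Bd)_i=0$ does not change. A component with $(Bd)_i<0$ tends to $-\infty$, so for large $k$ it is negative both before and after the replacement. Since also $d^Ty^k\to\infty$, we have for large $k$

$$f(y^k-d)=f(y^k)+h^Td\le f(y^k),\qquad \|y^k-d\|^2=\|y^k\|^2-2d^Ty^k+1<\|y^k\|^2 .$$

This contradicts the choice of $y^k$. $\square$

## 3 The Implicit Function $\varphi$

### 3.1 Basic Relations

Lemma 1 with $B=rA^T$, $w=z-rc$, and $h=2rb$ shows that $\Lambda(\,\cdot\,,z,r)$ has a minimizer for every $z\in\mathbb{R}^n$. For each $z$ we pick any one minimizer $y$ and set

$$u:=z+r(A^Ty-c),\qquad x:=u^+,\qquad s:=\frac{x-u}{r},\qquad g:=\frac{x-z}{r}.$$

The vectors belonging to a second point $z'$ are written $y',x',s',g'$.

Since $0=\nabla_y\Lambda(y,z,r)=Ax-b$, these definitions give

$$Ax=b,\quad x\ge0,\qquad A^Ty+s=c+g,\quad s\ge0,\qquad s^Tx=0. \tag{1}$$

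In particular, $x$ is feasible for $(P)$. Moreover, $x$ is optimal for the perturbed cost vector $c+g$, because

$$(c+g)^T(\xi-x)=s^T\xi\ge0\qquad\text{for every feasible point }\xi\text{ of }(P). \tag{2}$$

By (1) we have $b^Ty=(c+g)^Tx$. Inserting this and $z=x-rg$ into $\varphi(z)=-b^Ty+\frac1{2r}(\|x\|^2-\|z\|^2)$ gives

$$\varphi(z)=-c^Tx-\frac r2\|g\|^2. \tag{3}$$

### 3.2 The Derivatives of $\varphi$

**First derivative.** For $z,z'\in\mathbb{R}^n$ let

$$E(z,z'):=\varphi(z)+g^T(z'-z)-\varphi(z').$$

We substitute (3) and

$$z'-z=(x'-x)-r(g'-g), \tag{4}$$

and then apply (2) with $\xi=x'$. The result is

$$E(z,z')=(c+g)^T(x'-x)+\frac r2\|g'-g\|^2\ \ge\ \frac r2\|g'-g\|^2. \tag{5}$$

As $E\ge0$ and $E(z,z)=0$, the function $\varphi$ is the pointwise minimum of the affine functions $z'\mapsto\varphi(z)+g^T(z'-z)$. Hence it is concave.

Adding (5) to its counterpart with $z$ and $z'$ exchanged gives

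$$r\|g'-g\|^2\le E(z,z')+E(z',z)=(g-g')^T(z'-z).$$

By the Cauchy–Schwarz inequality,

$$\|g'-g\|\le\frac1r\|z'-z\|\qquad\text{and}\qquad 0\le E(z,z')\le\frac1r\|z'-z\|^2 .$$

So $\varphi$ is differentiable, $\nabla\varphi(z)=g$, and the gradient is continuous.

**Second derivative.** For $J\subset\{1,\dots,n\}$ let $\Pi_J$ be the orthogonal projection onto the subspace

$$V_J:=\{A^Tp+t\mid p\in\mathbb{R}^m,\ t\in\mathbb{R}^n,\ t_i=0\text{ for }i\in J\}.$$

Suppose that $x$ and $x'$ have the same support $J$. By (1), $s$ and $s'$ vanish on $J$, so $g'-g\in V_J$. The vector $x'-x$ lies in the null space of $A$ and vanishes outside $J$, so it is orthogonal to $V_J$. Thus (4) is an orthogonal decomposition, and

$$g'-g=-\frac1r\,\Pi_J(z'-z).$$

On the set of all $z$ whose $x$ has support $J$, the gradient therefore agrees with an affine map with linear part $-\Pi_J/r$. Let $G_1,\dots,G_N$ be the distinct affine maps obtained in this way. At every point, $\nabla\varphi$ agrees with one of them.

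For each pair $k\ne l$ choose a hyperplane that contains all solutions of $G_k(z)=G_l(z)$. These hyperplanes cut $\mathbb{R}^n$ into finitely many open convex cells, whose closures are polyhedra covering $\mathbb{R}^n$. A cell $C$ is the disjoint union of the relatively closed sets $\{z\in C\mid \nabla\varphi(z)=G_k(z)\}$, $1\le k\le N$. Since $C$ is connected, one of these sets is all of $C$. By continuity, $\nabla\varphi$ equals a single $G_k$ on the closure $\bar C$. Hence $\varphi$ is piecewise quadratic.

Now let $\nabla^2\varphi(z)$ exist. Choose a cell with $z\in\bar C$, and let $-\Pi_J/r$ be the linear part of $\nabla\varphi$ on $\bar C$. For $z'\in C$, differentiation along the segment $[z,z']\subset\bar C$ gives $\nabla^2\varphi(z)(z'-z)=-\Pi_J(z'-z)/r$. The vectors $z'-z$ fill a nonempty open set, so

$$-r\,\nabla^2\varphi(z)=\Pi_J. \tag{6}$$

### 3.3 The Maximizers of $\varphi$

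Let $v$ be the infimum of $(P)$. By (1), $(P)$ is feasible, so $-\infty\le v<\infty$.

For every $z$, relation (3) gives $\varphi(z)\le -c^Tx\le -v$. If $z$ is feasible, then (2) with $\xi=z=x-rg$ gives

$$c^Tz\ \ge\ c^Tx+r\|g\|^2\ \ge\ -\varphi(z).$$

It follows that $\sup\varphi=-v$ and that every optimal solution of $(P)$ maximizes $\varphi$. Conversely, at a maximizer $z$ we have $g=\nabla\varphi(z)=0$. Then $z=x$, and (2) says that $z$ solves $(P)$.

Finally, let $\varphi$ be bounded above, so that $v$ is finite. The function

$$\xi\mapsto\|(A\xi-b)^+\|^2+\|(b-A\xi)^+\|^2+\|(-\xi)^+\|^2+\big((c^T\xi-v)^+\big)^2$$

has infimum zero by the definition of $v$. It has the form required in Lemma 1, with $h=0$. Hence it has a zero, and this zero is an optimal solution of $(P)$.

Sections 3.1–3.3 prove the following statement.

**Proposition 1** *Let Assumption 1 hold and let $r>0$.*

*(a) The minimum defining $\varphi(z)$ is attained for every $z\in\mathbb{R}^n$. The function $\varphi$ is concave, continuously differentiable, and piecewise quadratic.*

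*(b) At every point where $\nabla^2\varphi$ exists, $-r\nabla^2\varphi$ is one of the orthogonal projections $\Pi_J$.*

*(c) The supremum of $\varphi$ is the negative of the infimum of $(P)$, and the maximizers of $\varphi$ are exactly the optimal solutions of $(P)$. Such points exist if, and only if, $\varphi$ is bounded above.*

**Remark 1** Let $\Sigma$ be the diagonal matrix with $\Sigma_{ii}=1$ for $i\in J$ and $\Sigma_{ii}=0$ otherwise. The space $V_J$ is the orthogonal sum of the ranges of $\Sigma A^T$ and $I-\Sigma$. So (6) reads

$$-r\,\nabla^2\varphi(z)=\Sigma A^T(A\Sigma A^T)^\dagger A\Sigma+I-\Sigma .$$

In [5, (23)] this formula is derived for a nonsingular Hessian $\nabla_y^2\Lambda=rA\Sigma A^T$ at the least-norm minimizer. That condition can fail on an open set. For $A=(1,1)$, $b=0$, $c=0$, and $z_1,z_2<0$, the least-norm minimizer is $y=0$, and $\nabla^2_y\Lambda$ vanishes there. Section 3.2 covers such points without a separate argument.

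### 3.4 The Conjugate Function of $-\varphi$

The duality theorem and the formula of [5] for the conjugate are now short consequences.

If $v$ is finite, take a maximizer $z$ of $\varphi$. Then (1) holds with $g=0$ and $x=z$, so $A^Ty\le c$ and $b^Ty=v$. On the other hand, $b^T\hat y=\xi^TA^T\hat y\le c^T\xi$ whenever $\hat y$ is feasible for $(D)$ and $\xi$ is feasible for $(P)$. Hence $y$ solves $(D)$. If $v=-\infty$, the same inequality shows that $(D)$ is infeasible. With the convention $\max\emptyset=-\infty$, both cases give

$$\sup\varphi=-\max\{b^Ty\mid A^Ty\le c\}. \tag{7}$$

Assumption 1 does not involve $c$, so (7) holds for every cost vector. Let $\tilde\varphi$ be the implicit function for the cost vector $c-\tilde z$. The definition of $\Lambda$ shows that

$$\tilde z^Tz+\varphi(z)=\frac r2\|\tilde z\|^2+\tilde\varphi(z-r\tilde z).$$

The supremum of the left-hand side over $z$ is the conjugate $(-\varphi)^*(\tilde z)$. Applying (7) to $\tilde\varphi$ yields the following.

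**Proposition 2** *Under Assumption 1, for all $r>0$ and $\tilde z\in\mathbb{R}^n$,*

$$(-\varphi)^*(\tilde z)=\frac r2\|\tilde z\|^2-\max\{b^Ty\mid A^Ty\le c-\tilde z\},$$

*where $\max\emptyset=-\infty$.*

For $r=1$ this is [5, (27)]. It is obtained there from a minimax theorem, assuming that the optimal set of $(D)$ is bounded and that $A^Ty<c-\tilde z$ has a solution. Neither assumption is needed here.

## 4 Concluding Remark

Of the five theorems listed in the introduction, the first, second, and fifth are replaced by Lemma 1. The third is replaced by the identity in (5). The fourth reduces to the orthogonality in (4) and the connectedness of a convex set. Besides these, the proof uses only elementary calculus and linear algebra, and it never has to control how the minimizer $y$ depends on $z$. The question raised in [5, Section 2.4] about the number of segments of the generalized Newton path is a separate matter and is not addressed here.
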